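# Extremal Depth for Functional Data: Consistency, and Optimal Rates for Transformed Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narisetty and Nair showed that the sample extremal depth (ED) converges uniformly, under an assumption that excludes every infinite-dimensional Gaussian process. We remove that assumption and quantify the convergence. For continuous random functions with continuous marginals, we prove the following. a) The sample ED is strongly uniformly consistent if the smallest pointwise depth of the process has no atoms, and this condition is necessary and sufficient for weak continuity of ED. b) Over increasing transformations of continuous, centered, unit-variance Gaussian processes with expected supremum at most $w$, the sample ED is minimax optimal up to absolute constants, for every sample size $n$ and every $w\ge1$. c) This minimax risk has order $(w^2/n)^{1/3}e^{w^2/4}$ for large $n$, and it vanishes exactly when $\sqrt{2\log n}-w\to\infty$. No rate faster than $n^{-1/3}$ holds for every fixed Gaussian process.

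*Keywords:* data depth, functional data, Gaussian copula, minimax rate, central regions

## 1 Introduction

Data depth extends ranks beyond the real line. Half-space depth (Tukey, 1975) does this for vectors. Notions for curves include integrated depth (Fraiman and Muniz, 2001), band depth (López-Pintado and Romo, 2009) and infimal depth (Mosler and Polyakova, 2012). Extremal depth is due to Narisetty and Nair (2016), hereafter NN. Myllymäki et al. (2017) introduced the same ordering independently for envelope tests, and Lin et al. (2026) use it to calibrate functional boxplots.

Proposition 2 of NN states that the sample ED converges uniformly over $C[0,1]$. Among other things, it assumes a bound on the number of crossings of the sample curves and a Glivenko–Cantelli property over all convex sets. The multivariate extension of Qu et al. (2022) retains assumptions of both kinds. The second one is severe. The convex hull of a sample has empirical probability one, but it has population probability zero whenever finite-dimensional subspaces are null. This rules out all Gaussian processes with covariance of infinite rank, including the baseline model in the simulations of NN. We know of no published convergence rate for ED.

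More is known about the marginal distribution functions from which ED is built. Gijbels and Nagy (2015) proved uniform consistency of infimal depth for continuous marginals. Kuelbs et al. (2013) obtained a central limit theorem for the marginals under further regularity. For Gaussian vectors, Bartl and Mendelson (2023) bound the error of the marginals by Talagrand's $\gamma_1$ functional, which the expected supremum does not control. Bartl and Mendelson (2026) control sorted coordinates through the expected supremum, with logarithmic terms. A cube-root rate is implicit in the lower bound of their 2023 paper, and it also occurs for hyperplane tessellations (Dirksen et al., 2022; Dirksen and Strachan, 2025). These results concern empirical quantities other than ED.

We obtain three improvements on the result of NN.

- For continuous marginals, consistency needs only their no-ties condition. That condition characterizes weak continuity of ED.
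- A finite-sample bound holds for every process with continuous marginals, and its exponent is sharp.
- For the transformed Gaussian processes considered by NN, we find the minimax risk up to absolute constants, jointly in $n$ and a bound $w\ge1$ on the expected supremum. The sample ED attains it, with no smoothness beyond continuity. This is our main result.

Section 2 fixes notation. Sections 3 and 4 treat general and transformed Gaussian processes, and Section 5 applies the results to central regions. The proofs are in the Appendix.

## 2 Extremal Depth

### 2.1 Definition

Let $Q$ be a distribution on $C[0,1]$ and let $X\sim Q$. The pointwise depth of $f\in C[0,1]$ and its depth CDF are
$$D_f(t,Q)=1-\big|Q[X(t)>f(t)]-Q[X(t)<f(t)]\big|,\qquad \Lambda_f(r)=\int_0^1\mathbf 1\{D_f(t,Q)\le r\}\,dt .$$
Following NN, write $g\prec f$ if $\Lambda_g>\Lambda_f$ on an interval immediately to the right of $\inf\{r:\Lambda_g(r)\ne\Lambda_f(r)\}$, and set $ED(f,Q)=1-Q[f\prec X]$.

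Let $P_n$ be the empirical distribution of independent curves $X_1,\dots,X_n\sim P$. We study
$$e_n=\|ED(\cdot,P_n)-ED(\cdot,P)\|,$$
where $\|\cdot\|$ is the supremum over $C[0,1]$. An *estimator* $\hat E$ assigns to each $f$ a measurable function $\hat E(f)$ of the sample. Outer expectations are used where needed. The letters $c,C$ denote positive absolute constants. The standard normal density and CDF are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

### 2.2 The Smallest Pointwise Depth

Put $d(f,Q)=\operatorname{ess\,inf}_tD_f(t,Q)$. If $d(g,Q)<d(f,Q)$, then $g\prec f$. Therefore
$$Q[d(X,Q)<d(f,Q)]\le ED(f,Q)\le Q[d(X,Q)\le d(f,Q)].\tag{1}$$

**Condition 1.** Under $P$, the CDF $F_t$ of $X(t)$ is continuous for each $t$.

NN also use this continuity in their proof. Since paths are continuous, it makes $F_t(u)$ jointly continuous in $(t,u)$. Hence
$$d(f):=d(f,P)=\min_t\{1-|1-2F_t(f(t))|\}$$
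is continuous in $f$. Let $G$ be the CDF of $d(X)$, and let
$$\omega(\delta)=\sup_xP[x\le d(X)\le x+\delta].$$
Thus $\omega(0)$ is the mass of the largest atom of $G$. Under Condition 1, the no-ties Condition 1(b) of NN says exactly that $\omega(0)=0$. In that case $ED(f,P)=G(d(f))$.

## 3 Convergence for General Distributions

### 3.1 Consistency

**Proposition 1.** *Assume Condition 1.*

*(a) If $\omega(0)=0$, then $\|ED(\cdot,Q_k)-ED(\cdot,P)\|\to0$ for every sequence $Q_k$ converging weakly to $P$. In particular, $e_n\to0$ almost surely.*

*(b) If $\omega(0)>0$, this convergence fails for some $Q_k$ tending to $P$ in total variation. Moreover, for every $n$, every $\eta>0$ and every estimator,*
$$\sup_{Q:\,\mathrm{TV}(Q,P)\le\eta}E_Q\|\hat E-ED(\cdot,Q)\|\ge\omega(0)/2 .$$

Part (a) drops Conditions 1(a) and 2 of NN and their Glivenko–Cantelli assumption. It also covers stationary ergodic samples. Its first step, the convergence of $d(\cdot,Q_k)$, is essentially the result of Gijbels and Nagy (2015).

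Atoms can also destroy consistency under independent sampling. Take $X(t)=\cos2\pi(t-\theta)$ with $\theta$ uniform. All paths have the same depth CDF, so $ED(\cdot,P)$ takes only the values 0 and 1. For $n\ge3$, the sample value $\Lambda_{X_i}(1/n)$ is the sum of the two circular spacings adjacent to $\theta_i$. These sums are almost surely distinct. So the sample ED takes all the values $k/n$, and $e_n\ge1/3$.

### 3.2 A Finite-Sample Bound

Let $U_i(t)=F_t(X_i(t))$ and $W_n=E\sup_t|n^{-1}\sum_iU_i(t)-1/2|$. Under Condition 1, the law of large numbers in $C[0,1]$ gives $W_n\to0$.

**Proposition 2.** *Under Condition 1, $Ee_n\le C\,\omega(W_n^{1/2})$ for all $n$. The exponent $1/2$ cannot be increased: for every large $n$, some $P$ satisfying Condition 1 has $W_n\le4n^{-1/2}$, $\omega(x)\le4x$ for all $x$, and $Ee_n\ge cn^{-1/4}$.*

## 4 Optimal Rates for Transformed Gaussian Processes

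### 4.1 The Minimax Risk

Let $\mathcal G(w)$ consist of the laws of $X(t)=h(t,Y_t)$, where:

- $Y$ is a centered Gaussian process with continuous paths, unit variance and $E\sup_tY_t\le w$;
- $h$ is continuous, and strictly increasing in its second argument.

Neither $h$ nor the covariance is known. After standardization, every process in Section 3.4 of NN lies in $\mathcal G(w)$ for some finite $w$.

Let $z=z(n,w)$ be the positive solution of $n\phi(z)=w^2z^3$, and define
$$r(n,w)=\begin{cases}\bar\Phi(z-w),& z\le3w/2,\\[2pt] (w^2/n)^{1/3}e^{w^2/4},& z>3w/2.\end{cases}$$

**Proposition 3 (main result).** *For all $n\ge1$ and $w\ge1$,*
$$c\,r(n,w)\le\inf_{\hat E}\sup_{P\in\mathcal G(w)}E\|\hat E-ED(\cdot,P)\|\le\sup_{P\in\mathcal G(w)}Ee_n\le C\,r(n,w).$$
*In addition, $\Pr[e_n>Cx\,r(n,w)]\le4e^{-x}$ for all $P\in\mathcal G(w)$ and $x\ge1$.*

**Corollary 1.** *(a) For fixed $w$ and $P\in\mathcal G(w)$, we have $Ee_n=O(n^{-1/3})$, and $e_n=O(n^{-1/3}\log n)$ almost surely.*

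*(b) Let $w_n\ge1$. The minimax risk over $\mathcal G(w_n)$, and likewise the maximal risk of the sample ED, tends to zero if and only if $\sqrt{2\log n}-w_n\to\infty$.*

The following picture explains the rate. As $t$ varies, the vector of the $n$ latent values can be displaced by Euclidean length $w$ in any direction. Emptying a short interval $[a,a+\delta]$ of observations takes squared length about $n\phi(a)\delta^3$. Latent levels closer than $\{w^2/(n\phi(a))\}^{1/3}$ are therefore confounded. The resulting error in ED is about $\phi(a-w)\delta$, which is largest at $a=3w/2$. Beyond the level $z$, the whole tail can be emptied.

### 4.2 A Fixed Process

The least favorable distributions in Proposition 3 change with $n$. Fixing the distribution does not yield a better general rate.

**Proposition 4.** *For every positive sequence $\tau_n\to0$, there is a centered Gaussian process with continuous paths and positive variance such that $\Pr[e_n\ge\tau_nn^{-1/3}]\to1$ along a subsequence.*

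## 5 Central Regions Based on the Sample ED

Proposition 4 of NN measures the coverage of a central region under the distribution used to construct it. Our bounds give its coverage for a new curve. Let $\hat C_{1-\alpha}$ be the closed band between the pointwise infimum and supremum of $\{f\in C[0,1]:ED(f,P_n)>\alpha\}$. The envelopes here run over all continuous functions, not only the observed ones.

**Corollary 2.** *If Condition 1 holds and $\omega(0)=0$, then*
$$\sup_{0<\alpha<1}\big|P(\hat C_{1-\alpha})-(1-\alpha)\big|\le e_n .$$
*For $P\in\mathcal G(w)$ and $w\ge1$, the left side has expectation at most $Cr(n,w)$.*

## 6 Concluding Remarks

The sample ED uses no knowledge of $h$, the covariance or $w$. Even so, no estimator improves on its worst-case risk over $\mathcal G(w)$, $w\ge1$, by more than a constant factor. The error for an individual smooth process may be much smaller.

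Proposition 1(b) shows that the absence of atoms is necessary for continuity and for locally uniform estimation. We do not claim that it is necessary for consistency at every single $P$. All our results concern completely observed curves.

## Appendix

We use one counting fact repeatedly. Suppose that, for some $k\ge1$:

- at every $t$, at least $k$ sample curves lie strictly above $f$ and at least $k$ lie strictly below it;
- at some $t$, at least $n-k+1$ sample curves lie strictly on one side of $f'$.

The second property persists on an interval of times, so
$$d(f',P_n)\le2(k-1)/n<2k/n\le d(f,P_n).\tag{2}$$
By (1), this gives $ED(f',P_n)\le ED(f,P_n)$, and hence
$$2e_n\ge ED(f',P)-ED(f,P).\tag{3}$$

Let $K_n$ be the Kolmogorov distance between $G$ and the empirical CDF of $d(X_1),\dots,d(X_n)$. By Massart (1990), $\Pr[K_n>\sqrt{x/(2n)}]\le2e^{-x}$.

A *tent* is a continuous triangular function on $[0,1]$ of height one. The tents in any one construction have disjoint supports.

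### Proof of Proposition 1

(a) If $t_k\to t$, the laws of $X(t_k)$ under $Q_k$ and under $P$ both converge weakly to $F_t$. By Pólya's theorem and compactness, the marginal CDFs of $Q_k$ converge uniformly in $(t,u)$, and so do their left limits. Hence $\kappa_k=\|d(\cdot,Q_k)-d\|\to0$. By (1),
$$Q_k[d(X)<d(f)-2\kappa_k]\le ED(f,Q_k)\le Q_k[d(X)\le d(f)+2\kappa_k].\tag{4}$$
Since $d$ and $G$ are continuous, the CDF of $d(X)$ under $Q_k$ converges uniformly to $G$. Both bounds in (4) therefore tend to $G(d(f))$, uniformly in $f$. Finally, $P_n$ converges weakly to $P$ almost surely.

(b) Let $a$ be an atom of $G$ of mass $\omega(0)$. Since $d(X)\le D_X(0,P)$, which is uniform on $[0,1]$, we have $a<1$. For each $t$, the values of pointwise depth above $a$ form a nonempty interval, and each such value keeps this property at nearby times. A partition of unity therefore gives $\mu\in C[0,1]$ with $d(\mu)>a$. Fix $\eta>0$ with $(1-\eta)d(\mu)>a$.

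Because $D_X(0,P)\ne a$ almost surely, there is $s\in(0,1/2)$ with
$$P\Big[\min_{t\ge2s}D_X(t,P)\le a\Big]\ge G(a)-\eta .$$
Let $\chi$ be continuous, equal to 1 on $[0,s]$ and to 0 on $[2s,1]$. For $v\ge0$, put $f(t)=\mu(t)+v(1-t/s)_+$. Let $Q=(1-\eta)P+\eta\tilde P$, where $\tilde P$ is the law of $(1-\chi)X+\chi(f+\xi)$ and $\xi$ is an independent fair sign.

On $[0,s]$ we have $D_f(t,Q)=(1-\eta)D_f(t,P)+\eta$. On $[s,1]$ we have $D_f(t,Q)\ge(1-\eta)d(\mu)>a$. On $[2s,1]$ the marginals of $P$ and $Q$ agree. So (1) gives
$$(1-\eta)d(f)+\eta>a\quad\Longrightarrow\quad ED(f,Q)\ge(1-\eta)(G(a)-\eta)\ge G(a)-2\eta.\tag{5}$$

Suppose $a>0$. As $v$ grows, $d(f)$ moves continuously from $d(\mu)$ towards zero. Choose $v$ so that $d(f)<a$ while the premise of (5) holds. With $Q'=P$, we get $ED(f,Q')\le G(a-)$.

Suppose $a=0$, so that the premise always holds. Let $Q'$ be $P$ conditioned on $\sup_t|X(t)|\le A$, with $A$ so large that $\mathrm{TV}(Q',P)\le\eta$. Choose $v$ with $f(0)>A$. Under $Q'$ we have $\Lambda_f(0)>0$, whereas $\Lambda_X(0)=0$ almost surely by Fubini's theorem. Right-continuity gives $f\prec X$, so $ED(f,Q')=0$.

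In both cases $ED(f,Q)-ED(f,Q')\ge\omega(0)-2\eta$, and both laws are within $\eta$ of $P$. Their $n$-fold products are within $2n\eta$ in total variation. For small $\eta$, every estimator thus has risk at least $(\omega(0)-2\eta)(1-2n\eta)/2$ at one of them. Letting $\eta\downarrow0$ proves both claims. ∎

### Proof of Proposition 2

Let $\kappa=\sup_{t,\,0\le u\le1}|P_n[U(t)\le u]-u|$. Then $\|d(\cdot,P_n)-d\|\le2\kappa$, and the argument for (4) gives
$$e_n\le\omega(8\kappa)+K_n.$$
Put $T=\sup_{t,u}|(P_n-P)(U(t)-u)_+|$, where it suffices to take $u\in[0,1]$. Let $\xi_i$ be independent fair signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) yield
$$ET\le4E\sup_{t,\,0\le u\le1}\Big|\frac1n\sum_i\xi_i(U_i(t)-u)\Big|\le8W_n+2n^{-1/2}\le CW_n .$$
The last step holds because a single $t$ gives $W_n\ge cn^{-1/2}$.

The function $\{(x-u)_+-(x-u-\delta)_+\}/\delta$ lies between $\mathbf 1\{x>u+\delta\}$ and $\mathbf 1\{x>u\}$. Hence $\kappa\le\delta+2T/\delta$. With $\delta=W_n^{1/2}$, this gives $E\kappa\le C\delta$. Since $\omega(x)\le(1+x/\delta)\omega(\delta)$, we obtain $E\omega(8\kappa)\le C\omega(\delta)$. Taking $x=1$ shows that $\omega(\delta)\ge\delta/2$, which absorbs $EK_n$.

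For sharpness, let $\delta=n^{-1/4}<1/4$ and take tents $s_0,\dots,s_N$ with $N=2^{n+1}$. Let $V$ be uniform on $[0,1]$ and let the $\zeta_j$ be fair $\{0,1\}$ variables, all independent. Set
$$X(t)=V-\delta\,\mathbf 1\{3/4<V<3/4+\delta\}\sum_{j=1}^N\zeta_js_j(t).$$
We have $|U(t)-V|\le\frac32\delta\,\mathbf 1\{|V-3/4|\le\delta\}$, so $W_n\le n^{-1/2}+3\delta^2=4n^{-1/2}$.

The marginal densities lie in $[1/2,3/2]$. If $V\le1/2$, then $d(X)=2V$. The points $3/4$ and $3/4+\delta$ cut $(1/2,1)$ into three intervals. On each, given the $\zeta_j$, $d(X)$ decreases in $V$ at rate at least one. Hence $\omega(x)\le4x$.

Let $k=\#\{i:V_i>3/4+3\delta/4\}$. For large $n$, the following hold together with probability at least $1/2$:

- some index $j$ has $\zeta_j=1$ in all $n$ curves;
- some $V_i$ lies in $(3/4+3\delta/4,\,3/4+\delta)$;
- at least $k$ of the $V_i$ are below $1/2$.

Then (3) applies to $f=1/2+(1+3\delta)s_0/4$ and $f'=1/2+s_j/4$. Since $d(f)=1/2-3\delta/2$ and $d(f')=1/2-\delta$, it gives $2e_n\ge P[d(f)<2V<d(f')]=\delta/4$. ∎

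### Preliminaries for Proposition 3

Fix $P\in\mathcal G(w)$ with $w\ge1$, and put $M=\max_t|Y_t|$. We use the Mills bounds
$$x\le\phi(x)/\bar\Phi(x)\le1+x,\qquad x\ge0.\tag{6}$$

**The rate.** Let
$$\Delta(a)=\Big\{\frac{w^2}{n\phi(a)}\Big\}^{1/3},\qquad\rho(a)=\phi(a-w)\Delta(a),\qquad r^*=\max\Big\{\bar\Phi(z-w),\sup_{w\le a\le z}\rho(a)\Big\},$$
where an empty supremum is zero. Note that $\Delta(z)=1/z$. The function $\log\rho$ is a concave quadratic with maximum at $3w/2$, and
$$\rho(3w/2)=(2\pi)^{-1/3}(w^2/n)^{1/3}e^{w^2/4}.$$
If $w\le z\le3w/2$, then (6) gives $\rho(z)\le\bar\Phi(z-w)$. If $z>3w/2$, it gives $\bar\Phi(z-w)\le3\rho(z)\le3\rho(3w/2)$. Hence $cr^*\le r(n,w)\le Cr^*$ in all cases, and we may work with $r^*$.

**Lemma 1.** *For $\delta>0$:*

*(i) $P[a<M<a+\delta]\le8w\delta$ for all $a$;*

*(ii) $P[M>a]\le2\bar\Phi(a-w)$ for $a\ge w$;*

*(iii) $P[a<M<a+\delta]\le2\delta\phi(a-w)$ for $a\ge w+1$.*

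*Proof.* Let $S=\max_tY_t$. By symmetry, $P[M\in I]\le2P[S\in I]$ for every interval $I$. For bounded separable centered Gaussian processes of unit variance, Theorem 2.1 of Chernozhukov et al. (2014) states that $P[|S-x|\le\epsilon]\le4\epsilon(ES+1)$. This gives (i).

The function $\Psi(x)=\Phi^{-1}(P[S\le x])$ is concave (Ehrhard, 1983). Since $\Psi(S)$ is standard normal, Jensen's inequality gives $\Psi(w)\ge0$. Gaussian isoperimetry gives $\Psi(x)\ge\Psi(w)+x-w\ge x-w$ for $x\ge w$, which proves (ii).

Concavity also gives $\Psi'(x)\le\Psi(x)/(x-w)$ for almost every $x>w$. The function $u\phi(u)$ decreases on $[1,\infty)$. So on $[w+1,\infty)$ the density $\phi(\Psi(x))\Psi'(x)$ of $S$ is at most $\phi(x-w)$, which proves (iii). ∎

**The latent scale.** For $f\in C[0,1]$, let $f^\circ(t)=\Phi^{-1}(F_t(f(t)))\in[-\infty,\infty]$ and $m(f)=\max_t|f^\circ(t)|$. Then $X(t)-f(t)$ has the sign of $Y_t-f^\circ(t)$. Also $m(X)=M$ and $d(f)=2\bar\Phi(m(f))$. By Lemma 1(i), $\omega(0)=0$, and so
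$$ED(f,P)=P[M\ge m(f)].\tag{7}$$

Let $y(t)\in\mathbb R^n$ collect the $n$ latent sample values at $t$. Let $g$ be a standard normal vector in $\mathbb R^n$, and let $|\cdot|$ be the Euclidean norm. The next lemma is a standard type of consequence of Gordon's theorem. Montanari and Zhou (2022) use that theorem similarly for empirical distributions of projections.

**Lemma 2.** *If $L:\mathbb R^n\to\mathbb R$ is 1-Lipschitz, then $E\sup_tL(y(t))\le EL(g)+w$.*

*Proof.* We use the following case of Gordon (1985, Theorem 1.1). Let $(A_{ij})$ and $(B_{ij})$ be finite centered Gaussian arrays. Suppose their covariances agree within each row, and those of $A$ are at least those of $B$ across rows. Then $\min_i\max_j(A_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(B_{ij}-c_{ij})$, for any constants $c_{ij}$.

Index rows by $(t,u)\in[0,1]\times\mathbb R^n$ and columns by unit vectors $v$. With $\gamma\sim N(0,1)$, and with $y,\gamma,g,Y$ independent, take
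$$A=\langle v,y(t)\rangle+\gamma,\qquad B=\langle v,g\rangle+Y_t,\qquad c=\langle v,u\rangle+L(u).$$
The covariance of $A$ minus that of $B$ is $(1-EY_tY_{t'})(1-\langle v,v'\rangle)\ge0$, and it vanishes when $t=t'$. For every $x\in\mathbb R^n$,
$$\min_u\max_v\{\langle v,x-u\rangle-L(u)\}=\min_u\{|x-u|-L(u)\}=-L(x).$$
Take expectations for finite index sets. Then let first the columns and then the rows increase to countable dense sets. Monotone convergence gives $-E\sup_tL(y(t))\ge-EL(g)+E\min_tY_t$. ∎

For $k\le(n+1)/2$, define $q_k\ge0$ by $\bar\Phi(q_k)=k/(n+1)$. Write $x_{[k]}$ for the $k$th largest coordinate of $x$, and $x_{[k]}^+$ for its positive part. From now on,
$$L(x)=\Big\{\sum_{k\le(n+1)/2}\big(|x_{[k]}^+-q_k|-k^{-1/2}\big)_+^2\Big\}^{1/2}.$$
This function is 1-Lipschitz, because sorting is. The thresholds $k^{-1/2}$ serve to avoid logarithmic factors.

**Lemma 3.** *$EL(g)\le C$.*

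*Proof.* Put $\lambda=-\log\bar\Phi$ and $\lambda_k=\lambda(q_k)=\log\{(n+1)/k\}$. The variable $T_k=\lambda(g_{[k]})$ is the $k$th largest of $n$ standard exponentials. It has the law of $\sum_{j=k}^n\mathcal E_j/j$, with independent standard exponentials $\mathcal E_j$. Its mean is within $1/k$ of $\lambda_k$, and its fourth central moment is at most $C(\sum_{j\ge k}j^{-2})^2$. Thus $E(T_k-\lambda_k)^4\le C/k^2$.

The derivative of $\sqrt\lambda$ is bounded below on $[0,\infty)$, since it is positive and continuous with limit $1/\sqrt2$. Therefore
$$|g_{[k]}^+-q_k|\le C\big|\sqrt{T_k}-\sqrt{\lambda_k}\big|\le C|T_k-\lambda_k|/\sqrt{\lambda_k}.$$
Using $(x-b)_+^2\le x^4/b^2$, we get $EL(g)^2\le C\sum_k1/(k\lambda_k^2)$. For $j\ge1$, the terms with $2^j\le(n+1)/k<2^{j+1}$ contribute at most $C/j^2$. ∎

### Proof of Proposition 3: upper bound

We may assume $z\ge w+2$, since otherwise $r^*\ge\bar\Phi(2)$. Put
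$$R=\max_\pm\sup_tL(\pm y(t)),\qquad B=40\max(R,w),\qquad\beta=B/w .$$
Each of the two suprema is a 1-Lipschitz function of the underlying standard Gaussian variables. By Lemmas 2 and 3 and Gaussian concentration, $R\le C+w+\sqrt{2x}$ with probability at least $1-2e^{-x}$. Thus
$$\Pr[\beta^2>Cx]\le2e^{-x},\qquad x\ge1.\tag{8}$$

*Step 1: reduction to intervals.* For $0\le a<b\le\infty$, call $(a,b)$ *resolved* if there is a $k$ with $a<(\pm y(t))_{[k]}<b$ for all $t$ and both signs. In that case, (2) holds whenever $m(f)\le a$ and $m(f')\ge b$. Let
$$\theta=\sup\{P[a<M<b]:(a,b)\text{ is not resolved}\}.$$
Given $f$, let $I_+$ be the set of $b>m(f)$ such that $(m(f),b)$ is resolved. Let $I_-$ be the set of $a\in[0,m(f))$ such that $(a,m(f))$ is resolved. By (1) and (2),
$$P_n[M\in I_+]\le ED(f,P_n)\le1-P_n[M\in I_-].$$
Enlarging a resolved interval keeps it resolved. So $I_+$ and $I_-$ are final and initial segments of the half-line, and
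$$P[M\in I_+]\ge P[M>m(f)]-\theta,\qquad P[M\in I_-]\ge P[M<m(f)]-\theta.$$
With (7), this gives $e_n\le\theta+K_n$.

*Step 2: a criterion.* We claim that $(a,a+\delta)$ is resolved if
$$a\ge0\quad\text{and}\quad\delta:=\beta^{2/3}\Delta(a)\le1/(1+a).\tag{9}$$
On this interval $\phi\ge\phi(a)/e$, and $n\phi(a)\delta=B^2/\delta^2\ge1600$. Split it into five equal open pieces. Each contains at least $B^2/(5e\delta^2)-1\ge B^2/(15\delta^2)$ of the $q_j$.

Choose $q_k$ in the middle piece, and let $x$ be any of the vectors $\pm y(t)$. If $x_{[k]}\le a$, then $|x_{[j]}^+-q_j|\ge\delta/5$ for all $q_j$ in the second piece. If $x_{[k]}\ge a+\delta$, the same holds for all $q_j$ in the fourth piece.

Each such index $j$ exceeds the number of quantiles in the fifth piece, so $j^{-1/2}\le\sqrt{15}\,\delta/B\le\delta/10$. Either case would therefore give
$$L(x)^2\ge\frac{B^2}{15\delta^2}\cdot\frac{\delta^2}{100}>R^2,$$
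which is impossible. This proves the claim.

*Step 3: bounding $\theta$.* Let $(a,b)$ be unresolved.

Suppose first that (9) holds. Then $b<a+\delta$. Also $a\le z$, because $a\Delta(a)\le1=z\Delta(z)$. If $a\ge w+1$, Lemma 1(iii) gives
$$P[a<M<b]\le2\beta^{2/3}\rho(a)\le2\beta^{2/3}r^*.$$
If $a<w+1$, then $\Delta(a)\le e^{-w/3}\Delta(w+2)$, and Lemma 1(i) gives
$$P[a<M<b]\le8we^{-w/3}\beta^{2/3}\Delta(w+2)\le C\beta^{2/3}\rho(w+2)\le C\beta^{2/3}r^* .$$

Suppose next that (9) fails, so that $n\phi(a)<\beta^2w^2(1+a)^3$. If $a\ge z$, Lemma 1(ii) gives $P[M>a]\le2r^*$. If $a<z$, put $a'=\max(a,w)$. Then $\phi(a')\le\phi(a)\le8\beta^2\phi(z)$. By (6), the logarithmic derivative of $\bar\Phi(u-w)/\phi(u)$ on $[w,\infty)$ is at least $w-1\ge0$. Hence
$$P[M>a]\le2\bar\Phi(a'-w)\le2\bar\Phi(z-w)\frac{\phi(a')}{\phi(z)}\le16\beta^2r^* .$$

Altogether, $e_n\le C\beta^2r^*+K_n$. Since $r^*\ge\rho(w)\ge cn^{-1/3}$, the tail bound follows from (8) and Massart's inequality. Integrating it gives $Ee_n\le Cr^*$. ∎

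### Proof of Proposition 3: lower bound

The idea is to distort the marginals near a few of very many nearly identical time points. With continuous paths there is a difficulty, since a nonlinear distortion can be read off the shape of a single curve. We avoid this with distortions that act as translations near every observed value.

**Lemma 4.** *Suppose that $w\le a<b<\infty$ and $n\int_a^b(u-a)^2\phi(u)\,du\le w^2/16$. Then the minimax risk over $\mathcal G(w)$ is at least $\frac38\{\Phi(b-w)-\Phi(a-w)\}$.*

*Proof. Step 1: the distortions.* Fix $0<\eta<(b-a)/2$. Call a continuous function $\psi$ *admissible* if $u+\psi(u)$ is strictly increasing, $\psi=0$ on $(-\infty,a]$, and $b+\psi(b)<a+\eta$. Let $O_\psi$ be the open set of $x\in\mathbb R^n$ such that $\psi$ is constant near each $x_i$ and $\sum_i\psi(x_i)^2<w^2/4$.

Suppose $x$ has no coordinate in $\{a,b\}$ and satisfies
$$\sum_i(x_i-a)^2\mathbf 1\{a<x_i<b\}<w^2/4.\tag{10}$$
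Then $x\in O_\psi$ for some admissible $\psi$. To construct it, give $u+\psi(u)$ slope one on short intervals around the $x_i\in(a,b)$, and a small positive slope on the rest of $[a,b]$. Let it return linearly to the identity on an interval $[b,b']$ containing no $x_i$. Then $|\psi(x_i)|\le(x_i-a)\mathbf 1\{a<x_i<b\}$, as required.

By Markov's inequality, $g$ satisfies (10) with probability at least $3/4$. The open sets $O_\psi$ have a countable subcover. So there are admissible $\psi_1,\dots,\psi_p$ with $\Pr[g\in\bigcup_kO_{\psi_k}]\ge1/2$.

*Step 2: the distributions.* We keep $n,w,p$ fixed and let $\epsilon\downarrow0$. Let $N$ be the largest integer with $pN+1\le\exp\{(w-\epsilon)^2/(2\epsilon^2)\}$, so that $\log N\sim w^2/(2\epsilon^2)$. Take tents $s_{kj}$ and independent standard normals $\gamma,\xi_{kj}$, for $k\le p$ and $j\le N$. Put
$$Z_t=\gamma+\epsilon\sum_{k,j}s_{kj}(t)\xi_{kj},\qquad\sigma_t^2=EZ_t^2,\qquad Y_t=Z_t/\sigma_t .$$
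This resembles the small spherical cap in Remark 1.10 of Bartl and Mendelson (2023). Since $1\le\sigma_t\le1+\epsilon^2$,
$$E\sup_tY_t\le\epsilon^2+\epsilon\sqrt{2\log(pN+1)}\le w .$$
Also $\epsilon\max\xi_{kj}\to w$ and $\epsilon\min\xi_{kj}\to-w$ in probability. Hence $M\to|\gamma|+w$ in probability.

For $J\in\{1,\dots,N\}^p$, let $P_J$ be the law of
$$X(t)=Z_t+\sum_ks_{kJ_k}(t)\,\psi_k(Z_t).$$
For $0\le s\le1$, the map $u+s\psi_k(u)$ is strictly increasing and fixes zero. Thus $P_J\in\mathcal G(w)$.

*Step 3: ED identifies $J$.* Let $f_{kj}=(a+\eta)s_{kj}$. If $j\ne J_k$, then $m(f_{kj})\le a+\eta$. If $j=J_k$, evaluation at the peak gives $m(f_{kj})\ge b/(1+\epsilon^2)\ge b-\eta$ for small $\epsilon$. By (7), $ED(f_{kJ_k},P_J)$ is smaller than every other $ED(f_{kj},P_J)$ by at least
$$\theta_\epsilon=P[a+\eta\le M<b-\eta]\longrightarrow2\{\Phi(b-\eta-w)-\Phi(a+\eta-w)\}.$$
Given an estimator, let $\hat J_k$ be the first minimizer of $j\mapsto\hat E(f_{kj})$. If $\hat J\ne J$, the uniform loss is at least $\theta_\epsilon/2$.

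*Step 4: $J$ cannot be recovered.* Give $J$ the uniform prior. Let the superscript $i$ mark the variables of the $i$th curve. Condition on $(\gamma^1,\dots,\gamma^n)=x$, where $x\in O_{\psi_k}$ for some $k$. Condition also on all $J_\ell$ and $\xi^i_{\ell j}$ with $\ell\ne k$. This fixes the data outside the supports of $s_{k1},\dots,s_{kN}$.

With conditional probability tending to one, $\psi_k$ is constant between $x_i$ and $x_i+\epsilon\xi^i_{kJ_k}$ for every $i$. On that event, the data on those supports are exactly
$$X_i(t)=x_i+\sum_js_{kj}(t)v_{ij},\qquad v_{ij}=\epsilon\xi^i_{kj}+\psi_k(x_i)\mathbf 1\{j=J_k\}.$$
So, with conditional probability tending to one, $\hat J_k$ agrees with a function of the array $(v_{ij})$.

Given $J_k$, the law of this array has Kullback–Leibler divergence $\sum_i\psi_k(x_i)^2/(2\epsilon^2)\le w^2/(8\epsilon^2)$ from $N(0,\epsilon^2I)$. The same bound holds for its mutual information with $J_k$. By Fano's inequality, any function of the array differs from $J_k$ with probability at least
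$$1-\frac{w^2/(8\epsilon^2)+\log2}{\log N}\longrightarrow\frac34 .$$
Fatou's lemma in $x$ now gives $\liminf_{\epsilon\downarrow0}\Pr[\hat J\ne J]\ge3/8$. The maximal risk is therefore at least $\frac3{16}\lim\theta_\epsilon$. Let $\eta\downarrow0$. ∎

We apply Lemma 4 twice. First let $w\le a\le z$ and $b=a+\Delta(a)/2$. Then
$$n\int_a^b(u-a)^2\phi(u)\,du\le n\phi(a)\Delta(a)^3/24=w^2/24.$$
Since $\Delta(a)\le1/z\le1/a\le1$, we have $\phi(u-w)\ge\phi(a-w)/e$ on $[a,b]$. The minimax risk is thus at least $c\rho(a)$.

Next let $z'=\max(z,w)$ and $a=z'+4/z'$. Then
$$n\int_a^\infty(u-a)^2\phi(u)\,du\le\frac{2n\phi(a)}{a^3}\le\frac{2e^{-4}n\phi(z')}{z'^3}\le\frac{w^2}{16}.$$
Letting $b\to\infty$ gives the lower bound $\frac38\bar\Phi(a-w)$. By (6), $\phi/\bar\Phi\le5z'$ on $[z'-w,a-w]$. Hence $\bar\Phi(a-w)\ge e^{-20}\bar\Phi(z'-w)\ge c\bar\Phi(z-w)$.

Together, the two bounds show that the minimax risk is at least $cr^*$. ∎

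### Proof of Corollary 1

For fixed $w$ we have $z\to\infty$. Part (a) then follows from Proposition 3, using $x=2\log n$ and the Borel–Cantelli lemma for the almost sure bound.

For (b), note that $\bar\Phi(z-w)\le r^*\le\max\{\bar\Phi(z-w),1/z\}$. Thus $r^*\to0$ if and only if $z-w_n\to\infty$. Put $u_n=\sqrt{2\log n}$. If $z\ge1$, then $z\le u_n$. If $w_n\le u_n$ and $n$ is large, then $n\phi(u_n-1)\ge u_n^5$, so $z\ge u_n-1$. Hence $z-w_n\to\infty$ if and only if $u_n-w_n\to\infty$. ∎

### Proof of Proposition 4

Let $w_\ell=2^{-\ell-2}$ for $\ell\ge1$, and let $N_\ell=\lfloor\frac12\exp\{w_\ell^2/(2\epsilon_\ell^2)\}\rfloor$, with $\epsilon_\ell$ chosen below. Take tents $s_0,s_{\ell j}$ and independent standard normals $\gamma,\xi_{\ell j}$, and set
$$X(t)=\gamma+\sum_{\ell\ge1}\epsilon_\ell\sum_{j\le N_\ell}s_{\ell j}(t)\xi_{\ell j}.$$
The $\ell$th term has expected supremum norm at most $w_\ell$. So $X$ is Gaussian with continuous paths and variance at least one, and $E\sup_t|X(t)-\gamma|\le1/4$.

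Let $H$ be the CDF of the standardized maximum $M$. By Markov's inequality and independence, $H(1)>0$. Gaussian measures are log-concave, so $\log H$ is concave. Since $H(2)<1=H(\infty)$, there is $c_P>0$ such that $H(1+\delta)-H(1)\ge c_P\delta$ for $0\le\delta\le1$.

Choose an increasing sequence $n_\ell$, and write $n=n_\ell$ and $\delta=\{w_\ell^2/(5n)\}^{1/3}$. Take $n_\ell$ so large that $\tau_n\le w_\ell$ and that the following both hold with probability at least $1-1/\ell$:

- some $\gamma^i$ lies in $(1+\delta,1+2\delta)$;
- at most $n\delta$ of the $\gamma^i$ lie in $[1,1+2\delta]$.

This is possible because $n\delta\to\infty$ as $n\to\infty$, and $2\phi(1)<1$.

Let $k=\#\{i:\gamma^i>1+\delta\}$, and consider the open set
$$O=\{v\in\mathbb R^n:\#\{i:\gamma^i+v_i\ge1\}<k\}.$$
On the event above, it contains the vector $v_i=-2\delta\,\mathbf 1\{1\le\gamma^i<1+2\delta\}$, and $|v|^2\le4n\delta^3<w_\ell^2$. So there is $u<w_\ell$ such that $\Pr[\epsilon g\in O]\ge e^{-u^2/(2\epsilon^2)}$ for all small $\epsilon$. By dominated convergence, we can choose $\epsilon_\ell$ so small that, with probability at least $1-2/\ell$, some $j\le N_\ell$ has $(\epsilon_\ell\xi^i_{\ell j})_{i\le n}\in O$.

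The process is now fixed. Take $f'=s_{\ell j}$ for this $j$, and $f=(1+\delta)s_0$. At the peak of $f'$, at least $n-k+1$ curves lie strictly below it.

The proof of Proposition 2 shows that $\kappa\to0$ in probability. So the proportions of curves above and below zero tend to $1/2$ uniformly in $t$, while $k/n\to\bar\Phi(1)<1/2$. With probability tending to one, $f$ therefore has at least $k$ curves strictly on each side at every $t$. Since $m(f')\le1$ and $m(f)=1+\delta$, (3) and (7) give $2e_n\ge c_P\delta$. Finally, $\delta/(\tau_nn^{-1/3})\ge(5w_\ell)^{-1/3}\to\infty$. ∎

### Proof of Corollary 2

The variable $ED(X,P)=G(d(X))$ is uniform. The region contains $\{f:ED(f,P)>\alpha+e_n\}$, so its probability is at least $1-\alpha-e_n$.

For the upper bound, we may assume $\alpha>e_n$. Choose $x$ with $G(x)=\alpha-e_n$. Every $f$ with $ED(f,P_n)>\alpha$ has $d(f)\ge x$. At each $t$, the values of population depth at least $x$ form a closed interval. Hence every member of $\hat C_{1-\alpha}$ also has $d(f)\ge x$, and $P(\hat C_{1-\alpha})\le1-\alpha+e_n$. The last assertion follows from Proposition 3. ∎
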